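# Exact Smoothness Criteria for Surfaces Sampled from Spatial Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** Gradient analysis under a spatial Dirichlet process requires the sampled field to be smooth conditionally on the random distribution. Guindani and Gelfand (2006) proposed sufficient conditions for this. For base measures with continuous paths, we give a necessary and sufficient condition, valid for every order of smoothness, every $L^q$ norm with $1\le q<\infty$, and every Borel set of locations. The base paths must be smooth on the set, and the set must be a countable union of pieces on which a local envelope of the paths has a finite logarithmic moment. With the logarithm replaced by the growth rate of the number of clusters, the criterion extends to all species sampling weights satisfying a regularity condition, including Pitman–Yor weights. We show that this condition cannot be removed in general, although it is not needed for centered Gaussian bases. We also prove that, on a connected region and with continuous base marginals, mean square differentiability fails somewhere once the choice of surface varies with location. Examples show that the earlier conditions are insufficient for non-Gaussian bases.

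## 1 Introduction

A fitted spatial surface is often examined for the places where it changes quickly, such as a weather front or the edge of a pollution plume. These questions concern gradients, and they are meaningful only if the model produces surfaces that have gradients. For Gaussian models, the relevant theory was developed by Banerjee and Gelfand (2003) and Banerjee et al. (2003), and it has recently been carried to manifolds by Li et al. (2026).

The spatial Dirichlet process (SDP) of Gelfand et al. (2005) assigns to the field $Y$ a random distribution $G$, supported on countably many surfaces drawn from a base measure $G_0$. Replicates share one realization of $G$, so the object of interest is the conditional field $Y|G$. Guindani and Gelfand (2006, Propositions 3 and 5) state that $Y|G$ is mean square continuous if the base paths are continuous, and mean square differentiable if they are continuously differentiable. Their argument treats an almost surely finite maximum as integrable. This is legitimate for the Gaussian base used in their application, but we shall see that both statements fail in general. They give no converse, and they leave the generalized SDP of Duan et al. (2007) to future work.

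The later results known to us give sufficient conditions of other kinds. Iturriaga et al. (2022) prove weak continuity of the marginal distributions of dependent Dirichlet processes, and Das and Bhattacharya (2014) treat a related model with bounded kernels. Exact conditions exist for neighboring problems. Feigin and Tweedie (1989) showed that a scalar integral against a Dirichlet process is finite precisely when the base measure has a logarithmic moment; see Regazzini et al. (2003) for normalized random measures. For stable processes of index below one, boundedness is decided by a moment of the supremum of the kernel (Samorodnitsky and Taqqu, 1994, ch. 10).

Our contribution is an exact criterion for the smoothness of $Y|G$ on an arbitrary Borel set. It assumes continuous base paths and a regularity condition on the weights, which the Dirichlet and Pitman–Yor processes satisfy. At a single location, the argument follows the pattern of the results just mentioned. On an uncountable set, smoothness can fail at random exceptional points, and neither a pointwise nor a locally uniform moment condition is the right one. We resolve this with a category argument, of the kind used for limsup random fractals by Khoshnevisan et al. (2000). We then show that the condition on the weights is exactly what a criterion of this form requires, and we answer the question about generalized SDPs in the negative.

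The paper is organized as follows. Section 2 reviews the definitions and the priors. Section 3 presents the criterion, its consequences and its limits. Section 4 identifies the distribution of the derivatives, and Section 5 considers site-dependent surface selection. Section 6 gives examples, and Section 7 concludes. Proofs are in the Appendix.

## 2 A Review

### 2.1 Smoothness of Functions

Throughout, $D\subset\mathbb R^d$ is open, $k\ge0$ is real and $1\le q<\infty$. The space $C(D)$ carries the topology of locally uniform convergence.

DEFINITION *A map $f$ from a neighborhood of $s$ into a Banach space is $k$-smooth at $s$ if there is a polynomial $T$ of degree at most $k$, with $T(0)=f(s)$, such that $\|f(s+h)-T(h)\|=o(|h|^k)$ as $h\to0$.*

Thus $k=0$ is continuity and $k=1$ is total differentiability. To measure the size of an expansion we use a local form of the pointwise norm of Calderón and Zygmund (1961).

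DEFINITION *For $f\in C(D)$ and $r>0$, the envelope $M_k(f;s,r)$ is the least $K$ for which some polynomial $P$ of degree less than $k$, with all coefficients in $[-K,K]$, satisfies*
$$|f(s+h)-P(h)|\le K|h|^k\qquad\text{for all }|h|<r. \tag{1}$$
*It is infinite if there is no such $K$, or if the open ball $B(s,r)$ is not contained in $D$. For $F\subset D$, we set $M_k(f;F,r)=\sup_{s\in F}M_k(f;s,r)$.*

For $k=0$ we take $P=0$ and $|h|^0=1$. The two basic cases are
$$M_0(f;s,r)=\sup_{|h|<r}|f(s+h)|,\qquad M_1(f;s,r)=\max\Big\{|f(s)|,\ \sup_{0<|h|<r}\frac{|f(s+h)-f(s)|}{|h|}\Big\}.$$

Both definitions have *directional versions*. The location $s$ is replaced by a pair $(s,\mathbf u)$, with $\mathbf u$ a unit vector, and $f(s+h)$ by $f(s+t\mathbf u)$, with $t$ real.

### 2.2 The Spatial Dirichlet Process and Related Priors

Let $\theta,\theta_1,\theta_2,\ldots$ be independent with law $G_0$, a Borel probability measure on $C(D)$. Independently, let $p_1,p_2,\ldots$ be strictly positive weights with sum one. We work on a complete probability space and consider the species sampling prior
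$$G=\sum_{j\ge1}p_j\delta_{\theta_j}. \tag{2}$$
The SDP with precision $\nu$ has $p_j=V_j\prod_{i<j}(1-V_i)$, with the $V_j$ i.i.d. Beta$(1,\nu)$ (Sethuraman, 1994).

Given $G$, the variable $Y(s)$ takes the value $\theta_j(s)$ with probability $p_j$. We say that *$Y|G$ is $k$-smooth in $L^q$ at $s$* if $t\mapsto Y(t)$ takes values in $L^q(G)$ near $s$ and is $k$-smooth at $s$. For $q=2$, the cases $k=0$ and $k=1$ are mean square continuity and differentiability. The directional version with $k=1$ is the existence of the mean square derivative $D_{\mathbf u}Y(s)$.

The weights enter through two functions familiar from occupancy theory (Gnedin et al., 2007):
$$N(x)=\#\{j:xp_j\ge1\},\qquad \kappa(x)=\sum_j\min(1,xp_j)=x\int_x^\infty\frac{N(y)}{y^2}\,dy. \tag{3}$$
We have $N\le\kappa$, and $\kappa$ is concave with $\kappa(0)=0$. Up to absolute constants, $\kappa(n)$ is the expected number of clusters among $n$ replicates, given the weights.

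DEFINITION *A nonrandom nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ is a gauge for the weights if, almost surely (a.s.),*
$$0<\liminf_{x\to\infty}\frac{N(x)}{\psi(x)}\le\limsup_{x\to\infty}\frac{\kappa(x)}{\psi(x)}<\infty .$$

We give $N$, $\kappa$ and $\psi$ the value $\infty$ at $\infty$.

For the SDP, the strong law gives $-j^{-1}\log p_j\to1/\nu$. Hence $N(x)\sim\nu\log x$, and (3) shows that $\log(1+x)$ is a gauge. For the Pitman–Yor process with discount $\sigma\in(0,1)$, the $j$th largest weight is asymptotic to a positive random multiple of $j^{-1/\sigma}$ (Pitman and Yor, 1997, Propositions 10 and 14). Hence $x^\sigma$ is a gauge.

Nonrandom weights have a gauge exactly when $\liminf N/\kappa>0$, and then $\kappa$ is one. This fails, for instance, when $p_j\propto1/\{j\log^2(j+1)\}$.

## 3 Smoothness Properties of the Sampled Field

Section 3.1 states the criterion, and Section 3.2 specializes it to the usual base measures. Section 3.3 examines weights that have no gauge.

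### 3.1 A Necessary and Sufficient Condition

THEOREM 1 *Suppose that the weights have a gauge $\psi$, and let $S\subset D$ be a Borel set. Consider the following conditions.*

*(A) $G_0$-almost every path is $k$-smooth at every point of $S$.*

*(B) $S$ is the union of countably many sets $F_n$ such that, for some $r_n>0$,*
$$E\,\psi\big(M_k(\theta;F_n,r_n)^q\big)<\infty. \tag{4}$$

*If both hold, then a.s. $Y|G$ is $k$-smooth in $L^q$ at every point of $S$. If either fails, then a.s. there is a point of $S$ at which it is not. The directional version holds as well, with $S$ any Borel set of pairs $(s,\mathbf u)$.*

For the SDP, (4) reads $E\log\{1+M_k(\theta;F_n,r_n)\}<\infty$. This involves neither $\nu$ nor $q$, so almost sure smoothness in one $L^q$ implies it in all of them. For the Pitman–Yor process, (4) asks for a moment of order $q\sigma$, and the choice of norm matters.

If $S=\{s_0\}$, condition (B) is a single moment condition. For general $S$, the theorem identifies all the Borel sets that the random set of singular points avoids. Section 6 shows that this can depend on the packing dimension of $S$.

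### 3.2 Continuously Differentiable and Gaussian Base Measures

For integer $k$ and compact $K$, write $\|f\|_{k,K}=\max_{|\alpha|\le k}\sup_K|\partial^\alpha f|$. The cases $k=0,1$ of the next result supply the hypothesis missing from Propositions 3 and 5 of Guindani and Gelfand (2006).

PROPOSITION 1 *Suppose that the weights have a gauge $\psi$, that $k$ is an integer, and that the base paths are a.s. of class $C^k$.*

*(i) The map $s\mapsto Y(s)\in L^q(G)$ is a.s. of class $C^k$ on $D$ if and only if*
$$E\,\psi\big(\|\theta\|_{k,K}^q\big)<\infty\qquad\text{for every compact }K\subset D. \tag{5}$$

*(ii) If $D=\mathbb R^d$, $G_0$ is stationary and (5) fails, then a.s. the points at which $Y|G$ is not $k$-smooth in $L^q$ are dense.*

For a Gaussian base, neither a moment condition nor a gauge is required.

PROPOSITION 2 *Let $G_0$ be centered Gaussian, and let the weights in (2) be arbitrary.*

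*(i) The conclusions of Theorem 1 hold with (A) as the only condition.*

*(ii) Suppose that $D=\mathbb R^d$, that $G_0$ is stationary with spectral measure $\mu$, and that $k\ge1$ is an integer. At any fixed location, $Y|G$ is a.s. $k$-smooth in $L^q$ if and only if $\int|\lambda|^{2k}\mu(d\lambda)<\infty$.*

So, for a stationary centered Gaussian base and a fixed location, mean square differentiability of the base is both necessary and sufficient. Continuity of the gradient is not needed.

For a Matérn base with smoothness $\eta$, the spectral condition is $\eta>k$, and the paths are then of class $C^k$ (Da Costa et al., 2023). Thus, for integer $k\ge1$, $Y|G$ is a.s. $k$-smooth everywhere exactly when $\eta>k$, whatever the weights.

### 3.3 Weights Without a Gauge

Without a gauge, the criterion splits into a sufficient condition involving $\kappa$ and a necessary condition involving $N$. Between the two, the envelope does not determine the answer. We take the weights to be nonrandom, which is achieved by conditioning.

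PROPOSITION 3 *Let the weights be nonrandom.*

*(i) Conditions (A) and (B), with $\kappa$ in place of $\psi$, imply that $Y|G$ is a.s. $k$-smooth in $L^q$ on the Borel set $S$. Conversely, a.s. it fails to be so unless (A) holds and $S=\bigcup_nF_n$ with $E\,N(c_nM_k(\theta;F_n,r_n)^q)<\infty$ for some $c_n,r_n>0$.*

*(ii) Let $B(s_0,r_0)\subset D$ and $r_l=2^{-l}r_0$. Let $X_1\ge X_2\ge\cdots$ be finite random variables tending to zero, with*
$$E\,N(cX_1^q)<\infty\ \text{ for all }c>0,\qquad E\,\kappa(X_l^q)=\infty\ \text{ for all }l. \tag{6}$$
*There are two base measures, each with everywhere $k$-smooth paths and each giving $(M_k(\theta;s_0,r_l))_{l\ge1}$ the law of $(X_l)_{l\ge1}$, such that $Y|G$ is a.s. $k$-smooth in $L^q$ at $s_0$ under one and a.s. not under the other.*

*(iii) A sequence as in (ii) exists if and only if the weights have no gauge.*

In particular, a gauge exists precisely when smoothness at a point is decided, for all bases with smooth paths, by the law of this sequence of envelopes.

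## 4 Some Distribution Theory

For a path $f$ that is $k$-smooth on $S$, let $\mathcal Jf$ collect its Taylor coefficients at all points of $S$. Suppose that $Y|G$ is $k$-smooth in $L^q$ on $S$. Lemma 1 in the Appendix shows that its Taylor coefficients are obtained atom by atom, so their joint law given $G$ is
$$\sum_jp_j\,\delta_{\mathcal J\theta_j}.$$
For the SDP, this is again a Dirichlet process with precision $\nu$, and its base measure is the law of $\mathcal J\theta$. Guindani and Gelfand (2006, Section 4) identified this law for first derivatives. It holds jointly over all orders up to $k$ and all locations in $S$, whenever the expansions exist.

Expectation is a bounded linear functional on $L^q(G)$. Therefore the mean surface $E[Y(s)|G]$ is also $k$-smooth on $S$, and its coefficients are the weighted averages of those of the atoms.

Finally, suppose that finitely many replicates are observed at finitely many sites with nondegenerate Gaussian errors. For fixed hyperparameters the likelihood of $G$ is positive and bounded. The prior and posterior then have the same null sets, and the almost sure statements of Section 3 remain true a posteriori.

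## 5 Site-Dependent Surface Selection

The generalized SDP of Duan et al. (2007) and the labeling process of Nguyen and Gelfand (2011) allow different atoms to be selected at different sites. They have the form
$$Y(s)=\theta_{L(s)}(s), \tag{7}$$
where $L$ is an integer-valued field independent of the atoms. We regard the law of $L$ as fixed, conditioning on it if it is random. Now $G$ is the law of $Y$ given the atoms, and $E_L$ denotes expectation over the labels.

PROPOSITION 4 *Let $D$ be connected, and let $\theta(s)$ have a continuous distribution for each $s$. If $P(L(s)\ne L(t))>0$ for some $s,t\in D$, then there is a nonrandom $s_0\in D$ such that*
$$\limsup_{h\to0}\frac{E_L|Y(s_0+h)-Y(s_0)|^q}{|h|}>0\qquad a.s.$$
*In particular, if $q>1$ and $k\ge1/q$, then a.s. $Y|G$ is not $k$-smooth in $L^q$ at $s_0$.*

Under these assumptions, a model (7) can be mean square differentiable everywhere only if the same label is used at all sites, as in (2). This is so however smooth the atoms and the marginal weights may be.

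The exponent $1/q$ cannot be lowered. Take $D=(0,1)$, Lipschitz atoms and $L(s)=1+\mathbf 1\{s>U\}$ with $U$ uniform. The numerator above is then $O(|h|)$ at every point.

The proof uses the triangle inequality for indicator variograms, which goes back to Matheron (see Chilès and Delfiner, 2012, ch. 2).

## 6 Examples

In this section the prior is an SDP on $D=\mathbb R^d$, and $q=2$.

First, let $\theta(s)=Z(\Lambda s)$, where $Z$ is centered Gaussian with covariance $e^{-|h|^2}$ and $\Lambda\ge3$ is independent of $Z$. This base is stationary, with standard normal marginals and $C^\infty$ paths. For large $R$, the supremum of $|Z|$ over a ball of radius $R$ has mean of order $\sqrt{\log R}$ and bounded variance (Adler and Taylor, 2007, chs. 1–2). By the inequalities of Jensen and Chebyshev, the logarithmic moment of this supremum is of order $\log\log R$.

Proposition 1 therefore shows that $Y|G$ is a.s. mean square continuous if and only if $E\log\log\Lambda<\infty$. Otherwise, by Lemma 2 in the Appendix, $E[Y(s)^2|G]$ is a.s. unbounded on every ball. The field is then nowhere mean square continuous.

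Second, let $\theta(s)=\cos(\Lambda s_1+U)$, where $U$ is uniform on $(0,2\pi)$ and independent of $\Lambda\ge1$. If $\Lambda>2\pi/r$, then $\Lambda/(2\pi)\le M_1(\theta;s,r)\le\Lambda$, and the same holds in the first coordinate direction. Although the paths are bounded and analytic, the mean square derivative in that direction exists a.s. at a given location if and only if $E\log\Lambda<\infty$.

These two examples contradict the unrestricted forms of Propositions 3 and 5 of Guindani and Gelfand (2006). The next one shows why condition (B) involves a decomposition of $S$. We write $\dim_P$ for packing dimension.

PROPOSITION 5 *For every $\gamma\in(0,d)$ there is a stationary base measure, with $C^\infty$ paths bounded by one, for which the SDP has the following property for each Borel set $S$. If $\dim_PS<\gamma$, then a.s. $Y|G$ is mean square differentiable at every point of $S$. If $\dim_PS>\gamma$, then a.s. it fails to be so at some point of $S$.*

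Such a field a.s. has a mean square gradient at any location chosen in advance, and yet its singular points are dense.

## 7 Summary and Extensions

For base measures with continuous paths and weights with a gauge, we have characterized the conditional smoothness of the sampled field on every Borel set. The required moment is set by the growth of the number of clusters: logarithmic for the SDP, and a power for the Pitman–Yor process.

We do not have an exact criterion for non-Gaussian bases when the weights have no gauge. Proposition 3 shows that such a criterion must use more than the envelopes considered there. The work of Park and Pham (2024) on suprema of positive empirical processes suggests a starting point. For site-dependent selection, Proposition 4 indicates that a gradient analysis valid at all locations should be based on finite differences, or on functionals such as the mean surface.

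## Appendix

We use the following elementary fact. Suppose that a real polynomial $H$ of degree at most $k$ satisfies $\limsup_{h\to0}|H(h)|/|h|^k\le K<\infty$. Replacing $h$ by $th$ and letting $t\downarrow0$ shows that $H$ is homogeneous of degree $k$, and so is zero unless $k$ is an integer. It also gives
$$|H(h)|\le K|h|^k\qquad\text{for all }h. \tag{8}$$
By equivalence of norms, the coefficients of $H$ are bounded by $K$ times a constant depending only on $d$ and $k$.

LEMMA 1 *(a) $M_k(f;s,r)$ is lower semicontinuous in $(f,s)$. Hence $M_k(\cdot\,;F,r)$ is Borel measurable for every $F$, and is unchanged when $F$ is replaced by its closure in $D$. The set of pairs $(f,s)$ such that $f$ is $k$-smooth at $s$ is Borel.*

*(b) Fix a realization of (2). If $Y|G$ is $k$-smooth in $L^q$ at $s$, then each $\theta_j$ is $k$-smooth at $s$, its Taylor coefficients are those of $Y$ evaluated at $\theta_j$, and $\sup_jp_jM_k(\theta_j;s,r)^q<\infty$ for some $r>0$.*

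*(c) If $f$ is $k$-smooth at $s$, its Taylor coefficients are bounded by $C\,M_k(f;s,r)$, where $C=C(d,k)$. If every $\theta_j$ is $k$-smooth at $s$ and $\sum_jp_jM_k(\theta_j;s,r)^q<\infty$, then $Y|G$ is $k$-smooth in $L^q$ at $s$.*

*Proof of Lemma 1:* (a) Let $(f_n,s_n)\to(f,s)$ with $M_k(f_n;s_n,r)\le K<\infty$. Then $B(s,r)\subset D$. The polynomials in (1) have bounded coefficients, so a subsequence converges, and its limit satisfies (1) for $(f,s)$. This proves semicontinuity.

Let $\mathcal H_{m,n}$ be the set of $(f,s)$ such that $B(s,1/n)\subset D$ and some polynomial $T$ of degree at most $k$, with coefficients in $[-n,n]$, satisfies $|f(s+h)-T(h)|\le|h|^k/m$ for $|h|<1/n$. The same argument shows that $\mathcal H_{m,n}$ is closed.

If $f$ is $k$-smooth at $s$, then $(f,s)\in\bigcap_m\bigcup_n\mathcal H_{m,n}$. Conversely, take a pair in this set, with associated polynomials $T_m$. By (8), $|T_m(h)-T_{m'}(h)|\le(1/m+1/m')|h|^k$. Thus $T_m$ converges to a polynomial $T$, and for each $m$ we have $|f(s+h)-T(h)|\le2|h|^k/m$ near zero. So $f$ is $k$-smooth at $s$.

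(b) Evaluation at $\theta_j$ is a linear functional on $L^q(G)$ of norm at most $p_j^{-1/q}$. Applying it to the expansion of $Y$ gives the first two assertions.

Let $P$ be the part of degree less than $k$ of the Taylor polynomial of $Y$. For some $K$ and $r$, the coefficients of $P$ have norm at most $K$, and $\|Y(s+h)-P(h)\|\le K|h|^k$ for $|h|<r$. Evaluation at $\theta_j$ gives $M_k(\theta_j;s,r)\le p_j^{-1/q}K$.

(c) Assume $K=M_k(f;s,r)<\infty$. Let $P$ be as in (1), and let $T$ be the Taylor polynomial of $f$. Then (8) applies to $T-P$. This bounds the coefficients of $T$, and it gives $|f(s+h)-T(h)|\le2K|h|^k$ for $|h|<r$.

Apply this to each atom, with $K_j=M_k(\theta_j;s,r)$ and Taylor polynomial $T_j$. Since $\sum_jp_jK_j^q<\infty$, the $T_j$ define a polynomial with coefficients in $L^q(G)$, and $Y(s+h)\in L^q(G)$ for $|h|<r$. Each term of
$$\sum_jp_j\,\frac{|\theta_j(s+h)-T_j(h)|^q}{|h|^{kq}}$$
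tends to zero with $h$ and is at most $2^qp_jK_j^q$. Dominated convergence completes the proof. ∎

LEMMA 2 *Let $X,X_1,X_2,\ldots$ be i.i.d. with values in $[0,\infty]$, independent of the weights. Given the weights, the following hold a.s.*

*(a) $\sum_jp_jX_j$ is finite if $E\kappa(X)<\infty$, and infinite otherwise.*

*(b) $\sup_jp_jX_j=\infty$ if $EN(cX)=\infty$ for all $c>0$, and $p_jX_j\to0$ if $EN(cX)<\infty$ for all $c>0$.*

*If $\psi$ is a gauge, then $\sum_jp_jX_j<\infty$ a.s. when $E\psi(X)<\infty$, and $\sup_jp_jX_j=\infty$ a.s. otherwise. Moreover, finiteness of $E\psi(cX)$ does not depend on $c>0$.*

*Proof of Lemma 2:* Given the weights,
$$\sum_jE\min(1,p_jX_j)=E\kappa(X),\qquad\sum_jP(cp_jX_j\ge1)=EN(cX).$$
The three series theorem gives (a), and the Borel–Cantelli lemmas give (b).

By concavity, $\kappa(cx)/\kappa(x)$ lies between $\min(c,1)$ and $\max(c,1)$. With a gauge, therefore, $N(cx)$, $\kappa(x)$, $\psi(cx)$ and $\psi(x)$ are a.s. comparable for large $x$. All four are bounded on bounded intervals, and the remaining assertions follow. ∎

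The next lemma is a standard exhaustion argument from descriptive set theory; compare Solecki (1994).

LEMMA 3 *Let $S$ be a Borel subset of a Polish space. Let $\mathcal A$ be a class of sets, no countable subclass of which covers $S$. Then there is a countable class $\mathcal F$ of subsets of $S$, none belonging to $\mathcal A$, with the following property. Whenever countably many closed sets cover $S$, one of them contains a member of $\mathcal F$.*

*Proof of Lemma 3:* Write $S=\phi(\mathcal Z)$, with $\mathcal Z$ Polish and $\phi$ continuous (Kechris, 1995, Theorem 13.7), and fix a countable base of $\mathcal Z$. Let $O$ be the union of the basic sets $V$ for which $\phi(V)$ is covered by countably many members of $\mathcal A$. Then $\phi(O)$ is also so covered. Hence $\mathcal Z_0=\mathcal Z\setminus O$ is nonempty and closed.

Let $\mathcal F$ consist of the sets $\phi(V\cap\mathcal Z_0)$, where $V$ is basic and meets $\mathcal Z_0$. Suppose one of these belonged to $\mathcal A$. Since $\phi(V)\subset\phi(V\cap\mathcal Z_0)\cup\phi(O)$, we would have $V\subset O$, a contradiction.

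If closed sets $C_n$ cover $S$, then the closed sets $\phi^{-1}(C_n)$ cover $\mathcal Z_0$. By Baire's theorem, one of them contains a nonempty set $V\cap\mathcal Z_0$ with $V$ basic. The corresponding $C_n$ contains $\phi(V\cap\mathcal Z_0)$. ∎

*Proof of Theorem 1:* The first three steps hold for arbitrary weights.

*Step 1.* Suppose that (A) holds and that $S=\bigcup_nF_n$, with $\sum_jp_jM_k(\theta_j;F_n,r_n)^q<\infty$ a.s. for each $n$. Outside a single null set, all these series converge and all atoms are $k$-smooth on $S$. By Lemma 1(c), $Y|G$ is then $k$-smooth in $L^q$ at every point of $S$.

*Step 2.* Suppose that (A) fails. By Lemma 1(a), the paths that fail to be $k$-smooth somewhere on $S$ form the projection of a Borel set. This set is analytic, hence $G_0$-measurable, and its measure is positive. Almost surely some atom belongs to it. By Lemma 1(b), $Y|G$ is then not $k$-smooth at some point of $S$.

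*Step 3.* Call $F$ *admissible* if, for some $r>0$,
$$P\Big(\sup_jp_jM_k(\theta_j;F,r)^q<\infty\Big)>0.$$
Subsets of admissible sets are admissible. Suppose that $S$ is not a countable union of admissible sets, and let $\mathcal F$ be given by Lemma 3. This class is nonrandom. Outside a single null set,
$$\sup_jp_jM_k(\theta_j;F,1/n)^q=\infty\qquad\text{for all }F\in\mathcal F\text{ and all }n. \tag{9}$$

Consider any realization for which $Y|G$ is $k$-smooth in $L^q$ on $S$. The sets
$$C_n=\Big\{s\in D:\sup_jp_jM_k(\theta_j;s,1/n)^q\le n\Big\}$$
are closed in $D$ by Lemma 1(a). They cover $S$ by Lemma 1(b), because $M_k$ is nondecreasing in $r$. So some $C_n$ contains some $F\in\mathcal F$, and (9) is violated. Such realizations therefore lie in a null set.

*Step 4.* Now let $\psi$ be a gauge. By Lemma 2, (4) implies convergence of the series in Step 1, which proves sufficiency. Also by Lemma 2, every admissible set satisfies (4) for some radius. So if (B) fails, Step 3 applies. Together with Step 2, this proves necessity.

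For the directional version, replace $D$ by the Polish space of pairs $(s,\mathbf u)$, and use polynomials in one variable. Lemma 1 keeps the same proof, since $f(s+t\mathbf u)$ is jointly continuous in $(f,s,\mathbf u)$. The four steps are unchanged. ∎

*Proof of Proposition 1:* (i) Under (5), Lemma 2 gives $\sum_jp_j\|\theta_j\|_{k,K}^q<\infty$ a.s., simultaneously for a sequence of compact sets whose interiors exhaust $D$. For $|\alpha|\le k$, define $\partial^\alpha Y(s)\in L^q(G)$ atom by atom. These maps are continuous by dominated convergence. For $|\alpha|<k$, the mean value theorem and dominated convergence show that their partial derivatives are the maps of the next order.

Conversely, if $Y$ is of class $C^k$ in $L^q(G)$, its derivatives are bounded on each compact $K$. Evaluation at $\theta_j$ gives $\sup_jp_j\|\theta_j\|_{k,K}^q<\infty$. By Lemma 2, this has probability zero if (5) fails for $K$.

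(ii) Suppose that (B) holds for some open ball $S$. By Baire's theorem, the closure of some $F_n$ contains a closed ball $K$ of positive radius. Lemma 1(a) and (c) bound $\|\theta\|_{k,K}$ by a constant times $M_k(\theta;F_n,r_n)$. So the moment in (5) is finite for $K$, and by stationarity for its translates. Every compact set is covered by finitely many translates, so (5) holds.

Thus, if (5) fails, (B) fails for every ball. Apply Theorem 1 to the balls with rational center and radius. ∎

*Proof of Proposition 2:* (i) Necessity is Step 2 above. Assume (A), and let $\mathcal A$ be the class of sets $F$ such that $M_k(\theta;F,r)<\infty$ with positive probability for some $r$.

We claim that countably many members of $\mathcal A$ cover $S$. If not, take $\mathcal F$ from Lemma 3. For almost every path $f$, the closed sets $\{s:M_k(f;s,1/n)\le n\}$ cover $S$. Hence $M_k(f;F,1/n)<\infty$ for some $F\in\mathcal F$ and some $n$. Each of these countably many events has probability zero, a contradiction.

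For $F\in\mathcal A$ and a suitable $r$, $M_k(\cdot\,;F,r)$ is a Borel seminorm, with values in $[0,\infty]$, that is finite with positive probability. Under a centered Gaussian measure, such a seminorm is a.s. finite and has moments of all orders. This follows from the zero–one law and Fernique's theorem (Bogachev, 1998, Theorems 2.5.5 and 2.8.5). Therefore
$$E\sum_jp_jM_k(\theta_j;F,r)^q=E\,M_k(\theta;F,r)^q<\infty,$$
and Step 1 applies.

(ii) By (i), it is enough to show that the spectral condition is equivalent to (A) at the given location $s_0$.

Suppose (A) holds. The $k$th difference of $\theta$ at $s_0$ with step $t$ along the $i$th axis, divided by $t^k$, converges a.s. as $t\to0$. These variables are centered Gaussian, so their variances
$$\int t^{-2k}\,|2\sin(t\lambda_i/2)|^{2k}\,\mu(d\lambda)$$
stay bounded. Fatou's lemma gives $\int\lambda_i^{2k}\,\mu(d\lambda)<\infty$ for each $i$.

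Conversely, assume the spectral condition. We first recall the known Sobolev regularity of the paths (see Henderson, 2022). Let $\theta^\varepsilon$ be the convolution of $\theta$ with a standard mollifier. For $|\alpha|\le k$, the variable $\partial^\alpha\theta^\varepsilon(s)$ is centered Gaussian with variance at most $\int\lambda^{2\alpha}\mu(d\lambda)$. So, for $m=d+1$ and any ball $B$, $E\|\theta^\varepsilon\|^m_{W^{k,m}(B)}$ is bounded in $\varepsilon$. Fatou's lemma and weak compactness give $\theta\in W^{k,m}(B)$ a.s.

By Morrey's embedding, $\theta$ is of class $C^{k-1}$. Its derivatives of order $k-1$ are continuous functions in $W^{1,m}_{\rm loc}$ with $m>d$, and such functions are differentiable almost everywhere (Evans and Gariepy, 1992, Section 6.2). By Taylor's formula, $\theta$ is $k$-smooth almost everywhere. Fubini's theorem and stationarity give (A) at $s_0$. ∎

*Proof of Proposition 3:* (i) Sufficiency follows from Step 1 and Lemma 2(a). Necessity follows from Steps 2 and 3 and Lemma 2(b).

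(ii) Take $s_0=0$. For each $l$, choose $C^\infty$ functions $b_{l,n,i}$, $n,i\ge1$, with values in $[0,1]$ and maximum one. Choose their supports compact, pairwise disjoint and contained in the shell $r_{l+1}<|h|<r_l$.

Put $n_l=\lfloor X_l\rfloor+1$ and $m_{l,n}=\lceil2^{l+n}n^{2q}\rceil$. Given the sequence $(X_l)$, let $I_l$ be uniform on $\{1,\ldots,m_{l,n_l}\}$. Define
$$\theta'(h)=|h|^k\sum_lX_l\,b_{l,1,1}(h),\qquad\theta''(h)=|h|^k\sum_lX_l\,b_{l,n_l,I_l}(h).$$
Both paths are $C^\infty$ away from zero and $o(|h|^k)$ at zero. The polynomial in (1) at zero must therefore vanish. For both paths, the envelope at zero with radius $r_l$ is $\sup_{l'\ge l}X_{l'}=X_l$.

An added subscript $j$ will refer to the $j$th atom. Under the law of $\theta'$, choose $h_l$ with $b_{l,1,1}(h_l)=1$. By (6) and Lemma 2(a),
$$E[|Y(h_l)|^q\,|\,G]=|h_l|^{kq}\sum_jp_jX_{l,j}^q=\infty\qquad a.s.$$
Since $h_l\to0$, the field is not $k$-smooth at zero.

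Under the law of $\theta''$, set
$$U_{l,n,i}=\sum_jp_jX_{l,j}^q\mathbf 1\{n_{l,j}=n,\ I_{l,j}=i\},\qquad W_l=\sup_jp_jX_{l,j}^q,$$
$$R_l=\sum_nn^{2q}\sum_{j\ne j'}p_jp_{j'}\mathbf 1\{n_{l,j}=n_{l,j'}=n,\ I_{l,j}=I_{l,j'}\}.$$
We have $U_{l,n,i}\le n^q<\infty$. Expanding the square gives $U_{l,n,i}^2\le W_lU_{l,n,i}+R_l$, and hence $U_{l,n,i}\le W_l+\sqrt{R_l}$.

Since $ER_l\le\sum_nn^{2q}/m_{l,n}\le2^{-l}$, we have $R_l\to0$ a.s. By (6) and Lemma 2(b), $p_jX_{1,j}^q\to0$ a.s. Each $X_{l,j}$ decreases to zero in $l$, so $W_l\to0$ a.s.

The supports are disjoint, so for $r_{l+1}\le|h|<r_l$,
$$E[|Y(h)|^q\,|\,G]\le|h|^{kq}\sup_{n,i}U_{l,n,i}\le|h|^{kq}\big(W_l+\sqrt{R_l}\big).$$
Thus $Y|G$ is a.s. $k$-smooth at zero, with Taylor polynomial zero.

(iii) With a gauge, $N$ and $\kappa$ are comparable at infinity, so (6) is impossible. Without one, choose $y_n$ with $1\le N(y_n)\le4^{-n}\kappa(y_n)$, and put $x_n=2^{-n}y_n$. By concavity,
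$$\kappa(x_n)\ge2^{-n}\kappa(y_n)\ge2^nN(y_n)\ge2^n.$$
We may therefore define $J$ by $P(J=n)=1/\kappa(x_n)$ for $n\ge1$, with the remaining mass at zero. Let $X_l=x_J^{1/q}$ if $J\ge l$, and $X_l=0$ otherwise.

Then $E\kappa(X_l^q)=\sum_{n\ge l}1=\infty$. Also $EN(cX_1^q)=\sum_nN(cx_n)/\kappa(x_n)$, and the $n$th term is at most $2^{-n}$ once $2^n\ge c$. ∎

*Proof of Proposition 4:* The function $\delta(s,t)=P(L(s)\ne L(t))$ satisfies the triangle inequality. Any two points of $D$ are joined by a polygonal path. So there are a nondegenerate segment $[a,b]\subset D$ and $c>0$ with $\delta(a,b)\ge c|a-b|$.

One of the two halves of the segment satisfies the same inequality. Repeating this gives nested segments $[a_n,b_n]$ shrinking to a point $s_0$, with
$$\delta(a_n,s_0)+\delta(s_0,b_n)\ge c\,(|a_n-s_0|+|s_0-b_n|).$$
Hence there are $t_n\to s_0$, with $t_n\ne s_0$, such that $\delta(s_0,t_n)\ge c|t_n-s_0|$.

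Let $Q(\varepsilon)=\sup_xP(|\theta(s_0)-x|\le\varepsilon)$. This tends to zero with $\varepsilon$, since the distribution of $\theta(s_0)$ is continuous. Define
$$A_n=\sum_{i\ne j}\frac{P(L(s_0)=i,\ L(t_n)=j)}{\delta(s_0,t_n)}\,\mathbf 1\{|\theta_i(s_0)-\theta_j(t_n)|\le\varepsilon\}.$$
The coefficients sum to one, and distinct atoms are independent. So $EA_n\le Q(\varepsilon)$ and $P(A_n\le1/2)\ge1-2Q(\varepsilon)$.

It follows that $A_n\le1/2$ for infinitely many $n$ with probability at least $1-2Q(\varepsilon)$. For each such $n$,
$$E_L|Y(t_n)-Y(s_0)|^q\ge\tfrac12\varepsilon^q\delta(s_0,t_n)\ge\tfrac12c\,\varepsilon^q|t_n-s_0|.$$
Letting $\varepsilon\downarrow0$ proves the first assertion.

For $q>1$ and $k\ge1/q$, smoothness would give $\|Y(s_0+h)-Y(s_0)\|=O(|h|)+o(|h|^k)=o(|h|^{1/q})$. This contradicts the first assertion. ∎

*Proof of Proposition 5:* Put $\beta=d-\gamma$ and $\Lambda_n=\exp(2^{\beta n})$. Let $b$ be a $C^\infty$ function with values in $[0,1]$, equal to one on $B(0,1)$ and zero outside $B(0,2)$. Let $U$ be uniform on $[0,1)^d$. Independently, let $P(J=n)$ be proportional to $n^{-2}$ for $n\ge3$. Define
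$$\theta(s)=\sum_{z\in\mathbb Z^d}g_J(s-U-z),\qquad g_n(x)=b(2^nx)\cos(\Lambda_nx_1).$$
The summands have disjoint supports. So $\theta$ is stationary, $C^\infty$ and bounded by one, and (A) holds.

Let $F$ be a nonempty set of diameter at most $1/4$. Let $v(t)$ be the volume of its open $t$-neighborhood, and put $\rho=\operatorname{dist}(F,U+\mathbb Z^d)$. Then $P(\rho<t)=v(t)$ for $t\le1/4$. The upper box dimension of $F$ is $d-\liminf_{t\to0}\log v(t)/\log t$.

Suppose first that this dimension is less than $\gamma$. Then $v(t)=O(t^{\beta+\varepsilon})$ for some $\varepsilon>0$. Given $J=n$, we always have $M_1(\theta;F,1)\le C(\Lambda_n+2^n)$. If also $\rho\ge2^{2-n}$, then $\theta$ vanishes within distance $\rho/2$ of $F$, so $M_1(\theta;F,1)\le2/\rho$. Consequently,
$$E\log\{1+M_1(\theta;F,1)\}\le C'\sum_nn^{-2}2^{\beta n}P(\rho<2^{2-n})+E\log(1+2/\rho)<\infty.$$

Suppose next that the dimension exceeds $\gamma$. By monotonicity of $v$, for some $\varepsilon>0$ we have $v(2^{-n-1})\ge2^{-(\beta-\varepsilon)n}$ for infinitely many $n$. Fix $r>0$, and let $n$ be so large that $2\pi/\Lambda_n<\min(r,2^{-n-1})$.

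If $J=n$ and $\rho<2^{-n-1}$, then $\theta$ is a pure cosine of frequency $\Lambda_n$ on a ball of radius $2^{-n-1}$ about some point of $F$. Within distance $2\pi/\Lambda_n$ of that point it changes by at least one. So $M_1(\theta;F,r)\ge\Lambda_n/(2\pi)$. For a sufficiently large $n_0$ and some $c>0$, this gives
$$E\log\{1+M_1(\theta;F,r)\}\ge c\sum_{n\ge n_0}n^{-2}2^{\beta n}v(2^{-n-1})=\infty.$$

Finally, $\dim_PS$ is the infimum, over countable covers of $S$, of the supremum of the upper box dimensions of the pieces (Falconer, 2003, ch. 3). Subdividing the pieces preserves (4), so we may take their diameters to be at most $1/4$. Thus (B) holds if $\dim_PS<\gamma$ and fails if $\dim_PS>\gamma$. Theorem 1 completes the proof. ∎

## References

R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer: New York, 2007.

S. Banerjee and A. E. Gelfand, "On smoothness properties of spatial processes," *Journal of Multivariate Analysis* vol. 84 pp. 85–100, 2003.

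S. Banerjee, A. E. Gelfand, and C. F. Sirmans, "Directional rates of change under spatial process models," *Journal of the American Statistical Association* vol. 98 pp. 946–954, 2003.

V. I. Bogachev, *Gaussian Measures*, American Mathematical Society: Providence, 1998.

A. P. Calderón and A. Zygmund, "Local properties of solutions of elliptic partial differential equations," *Studia Mathematica* vol. 20 pp. 171–225, 1961.

J.-P. Chilès and P. Delfiner, *Geostatistics: Modeling Spatial Uncertainty*, 2nd edition, Wiley: Hoboken, 2012.

N. Da Costa, M. Pförtner, L. Da Costa, and P. Hennig, "Sample path regularity of Gaussian processes from the covariance kernel," arXiv:2312.14886, 2023.

M. Das and S. Bhattacharya, "Nonstationary, nonparametric, nonseparable Bayesian spatio-temporal modeling using kernel convolution of order based dependent Dirichlet process," arXiv:1405.4955, 2014.

J. A. Duan, M. Guindani, and A. E. Gelfand, "Generalized spatial Dirichlet process models," *Biometrika* vol. 94 pp. 809–825, 2007.

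L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press: Boca Raton, 1992.

K. Falconer, *Fractal Geometry*, 2nd edition, Wiley: Chichester, 2003.

P. D. Feigin and R. L. Tweedie, "Linear functionals and Markov chains associated with Dirichlet processes," *Mathematical Proceedings of the Cambridge Philosophical Society* vol. 105 pp. 579–585, 1989.

A. E. Gelfand, A. Kottas, and S. N. MacEachern, "Bayesian nonparametric spatial modeling with Dirichlet process mixing," *Journal of the American Statistical Association* vol. 100 pp. 1021–1035, 2005.

A. Gnedin, B. Hansen, and J. Pitman, "Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws," *Probability Surveys* vol. 4 pp. 146–171, 2007.

M. Guindani and A. E. Gelfand, "Smoothness properties and gradient analysis under spatial Dirichlet process models," *Methodology and Computing in Applied Probability* vol. 8 pp. 159–189, 2006.

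I. Henderson, "Sobolev regularity of Gaussian random fields," arXiv:2209.02703, 2022.

A. Iturriaga, C. A. Sing Long, and A. Jara, "On dependent Dirichlet processes for general Polish spaces," arXiv:2205.05635, 2022.

A. S. Kechris, *Classical Descriptive Set Theory*, Springer: New York, 1995.

D. Khoshnevisan, Y. Peres, and Y. Xiao, "Limsup random fractals," *Electronic Journal of Probability* vol. 5, 2000.

D. Li, A. Halder, and S. Banerjee, "Statistical inference for rates of change in spatial processes over Riemannian manifolds," arXiv:2601.02305, 2026.

X. Nguyen and A. E. Gelfand, "The Dirichlet labeling process for clustering functional data," *Statistica Sinica* vol. 21 pp. 1249–1289, 2011.

J. Park and H. T. Pham, "On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes," *Annals of Mathematics* vol. 199, 2024.

J. Pitman and M. Yor, "The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator," *Annals of Probability* vol. 25 pp. 855–900, 1997.

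E. Regazzini, A. Lijoi, and I. Prünster, "Distributional results for means of normalized random measures with independent increments," *Annals of Statistics* vol. 31 pp. 560–585, 2003.

G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*, Chapman and Hall: New York, 1994.

J. Sethuraman, "A constructive definition of Dirichlet priors," *Statistica Sinica* vol. 4 pp. 639–650, 1994.

S. Solecki, "Covering analytic sets by families of closed sets," *Journal of Symbolic Logic* vol. 59 pp. 1022–1031, 1994.
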